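# Acceleration or Stagnation: The Worst-Case Exponent of Fixed-Step MADGRAD on Deterministic Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponent of MADGRAD with exact gradients, a fixed step size, and the momentum schedule from its convex analysis. Objectives are convex, with a bounded Lipschitz gradient and a nonempty bounded set of minimizers. For every step size we construct such an objective on which the error stays bounded away from zero. If the Hessian is also $\nu$-Hölder, the worst-case error has order exactly $k^{-3\nu/(4-\nu)}$ for $0<\nu<4/5$. At $\nu=4/5$ the exponent jumps from $3/4$ to $3/2$, so the method becomes accelerated. We also vary the power $q$ of the gradient weights, which MADGRAD sets to $1/2$. For Lipschitz Hessians the exponent is $1+q$ when $1/2\le q\le 3/5$, and only $2-2q$ when $3/5<q<3/4$. Constants depend on the objective, and each lower bound holds at all times on one function of at most eleven variables.

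## 1. Introduction

MADGRAD (Defazio and Jelassi, 2021) modifies the dual averaging form of AdaGrad in three ways. It gives the $k$-th gradient a weight of order $\sqrt k$, scales each coordinate by a cube root, and evaluates gradients at a running average. Its authors prove an $O(k^{-1/2})$ rate for a slight variant on convex problems, with the step size tuned to the horizon. For a fixed step size, their bound does not tend to zero. They also report that weights growing faster than $\sqrt k$ perform worse in practice.

One might expect smoothness and exact gradients to remove the error floor, as they do for many methods. One might even expect the growing weights to give acceleration. We show that both expectations fail if only the gradient is Lipschitz. Both hold once the Hessian is $4/5$-Hölder, and no smaller Hölder exponent suffices for acceleration.

Our main contribution is the lower bound. It uses the fact that different coordinates can have denominators of different orders. We let two groups of coordinates rotate at very different speeds and connect them by a convex "gear". A matching upper bound shows that this construction is extremal.

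## 2. Problem Setup

Fix a step size $\gamma>0$, a stabilizer $\epsilon\ge0$ and a weight power $q$. Put

$$r=1+q,\qquad \lambda_k=\gamma(k+1)^q,\qquad c_k=\frac{r}{k+r}.$$

Starting from $x_0\in\mathbb R^D$ and $s_0=v_0=0$, the method takes $g_k=\nabla f(x_k)$ and sets

$$
\begin{aligned}
s_{k+1}&=s_k+\lambda_kg_k, & v_{k+1}&=v_k+\lambda_kg_k^2,\\
z_{k+1}&=x_0-\frac{s_{k+1}}{v_{k+1}^{1/3}+\epsilon}, & x_{k+1}&=(1-c_{k+1})x_k+c_{k+1}z_{k+1}.
\end{aligned}\tag{1}
$$

Operations are coordinate-wise, with $0/0=0$. For $q=1/2$, this is Algorithm 1 of Defazio and Jelassi with the momentum of their Theorem 1.

Let $\mathcal F_0$ be the class of convex functions, in any finite dimension, that have a bounded Lipschitz gradient and a nonempty bounded set of minimizers. For $0<\nu\le1$, let $\mathcal F_\nu\subset\mathcal F_0$ consist of the $C^2$ functions with a globally $\nu$-Hölder Hessian. For example, $\mathcal F_1$ contains every unregularized finite-sample logistic loss that has a unique minimizer. We write $f_*=\min f$.

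## 3. Related Work

The update combines dual averaging (Nesterov, 2009), diagonal adaptivity (Duchi et al., 2011) and double averaging (Nesterov and Shikhman, 2015). Growing weights also appear in accelerated adaptive methods, which add a gradient step (Levy et al., 2018) or an optimistic prediction (Cutkosky, 2019). MADGRAD has neither. We know of no earlier accelerated rate for it, and no earlier example of its non-convergence on smooth convex functions.

Averaging inside the iteration is a form of heavy-ball momentum (Sebbouh et al., 2021), so the closest results concern that method. Ghadimi et al. (2015) prove an $O(1/k)$ rate. Goujaud et al. (2023) rule out acceleration for constant parameters using cycles on a circle, and Hernanz (2026) uses slowly decaying spirals. The idea of prescribing a rotating trajectory and then interpolating a convex function comes from this line of work. Ma and Zhang (2026) prove a lower bound for predetermined schedules, choosing the objective after the horizon. He and Zhang (2026) obtain acceleration with randomized schedules. These results do not cover coordinate-wise steps that depend on the observed gradients.

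Hessian regularity is known to help momentum methods. Marumo and Takeda (2023) exploit it through a trapezoid inequality, which we also use. The preprint arXiv:2612.10227 accelerates heavy-ball on strongly convex functions by tuning it to the Hessian's Lipschitz constant and the initial gap. Our energy estimate is of a similar kind. The additional difficulty is to decide whether an untuned adaptive method ever reaches the regime where that estimate gives acceleration.

## 4. Design

This section describes the construction informally for $q=1/2$. The proof is in Appendix B.

### 4.1 Rotating trajectories

Feed two coordinates a gradient of size $G$ that rotates at frequency $\omega$. The iterate then rotates in phase with it, at some radius $R$. With $\varphi=GR$, the cube root gives

$$R^4\asymp \varphi/(k\omega^2)^3 .$$

A radial convex function almost generates this motion. The discrepancy is work of order $\varphi/k$ per step.

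### 4.2 Supplying the missing work

We correct the gradient by placing a bump of height $\varphi/k$ at each iterate. Its width is the step length $h\asymp R\omega$. Hölder continuity of the Hessian requires $\varphi/k\lesssim h^{2+\nu}$, which favors long steps and hence slow rotation. Convexity requires background curvature of order $\varphi/(kh^2)$. A radial function supplies this only when $k\omega^2\gtrsim1$, which favors fast rotation.

### 4.3 A convex gear

Diagonal scaling lets us use both speeds. Fast coordinates provide the curvature, and their position identifies the current time. A penalty ties the slow coordinates to their intended position at that time. This transfers the curvature to the coordinates that take long steps.

We keep the slow radius of order one, so $\varphi\asymp(k\omega^2)^3$ and $h\asymp\omega$. Equality in the Hölder constraint gives $\varphi\asymp k^{-3\nu/(4-\nu)}$. The slow denominators have order $(k^{3/2}\varphi^2)^{1/3}$, and the construction needs them to grow. This holds precisely when $\nu<4/5$.

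## 5. Convergence Theory

Throughout, we assume that

$$(q,\nu)=(\tfrac12,0),\qquad\text{or}\qquad 0<\nu\le1\ \text{ and }\ \tfrac12\le q<\tfrac{2+\nu}{4}.\tag{2}$$

This range includes MADGRAD for every $\nu\in[0,1]$. Define

$$q_*=\frac{3\nu}{4+\nu},\qquad \theta=\frac{3\nu-(2q-1)(2+\nu)}{4-\nu}.$$

**Theorem 1 (lower bounds).** *Assume (2), and fix $\gamma>0$ and $\epsilon\ge0$. Run (1) from $x_0=0$.*

*(a) If $q>q_*$, there are $f\in\mathcal F_\nu$ in dimension at most $11$ and $c>0$ such that $f(x_k)-f_*\ge c(k+1)^{-\theta}$ for all $k$.*

*(b) For every $\delta>0$, there are $f\in\mathcal F_1\subset\mathcal F_\nu$ in dimension one and $c>0$ such that $f(x_k)-f_*\ge c(k+1)^{-1-q-\delta}$ for all $k$.*

**Theorem 2 (upper bounds).** *Assume (2). For every $f\in\mathcal F_\nu$, $x_0$, $\gamma>0$ and $\epsilon\ge0$, there is $C<\infty$ such that, for all $k\ge1$,*

$$f(x_k)-f_*\le\begin{cases}Ck^{-\theta},&q>q_*,\\ Ck^{-1-q},&q\le q_*.\end{cases}$$

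### 5.1 Regularity

For MADGRAD itself, the theorems give the following worst-case exponents.

| Class | Exponent |
|---|---|
| Lipschitz gradient only | $0$ (convergence can fail) |
| $\nu$-Hölder Hessian, $0<\nu<4/5$ | $3\nu/(4-\nu)$ |
| $\nu$-Hölder Hessian, $4/5\le\nu\le1$ | $3/2$ |

Below the threshold, MADGRAD is slower in the worst case than the $O(1/k)$ guarantee of tuned gradient descent. At and above it, MADGRAD beats that rate for every $\gamma>0$. The lower bounds hold at all times, so returning the best iterate does not improve them.

### 5.2 The weight power

For Lipschitz Hessians, $q_*=3/5$ and $\theta=2-2q$. Raising $q$ from $1/2$ to $3/5$ therefore improves the exponent from $3/2$ to $8/5$. Every $q\in(3/5,3/4)$ has an exponent below $4/5$.

## 6. Discussion

These results concern the behavior on a fixed problem as $k$ grows. The constant in Theorem 2 depends on the problem and the run, and the functions in Theorem 1 depend on $\gamma$ and $\epsilon$. We do not treat noisy gradients, constant momentum or powers outside (2).

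There is no conflict with the theorem of Defazio and Jelassi, which shrinks $\gamma$ with the horizon and adds a term to the denominator. Their observation about larger weight powers is empirical. Section 5.2 proves a deterioration of the same kind on convex problems, but does not identify its cause in deep learning.

## 7. Conclusion

With a fixed step size, exact gradients and the momentum in (1), a Lipschitz gradient does not guarantee that MADGRAD converges on convex problems. Within $\mathcal F_0$, a $4/5$-Hölder Hessian guarantees the rate $O(k^{-3/2})$. Neither $4/5$ nor $3/2$ can be improved.

## References

- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- A. Defazio and S. Jelassi. Adaptivity without compromise: a momentumized, adaptive, dual averaged gradient method for stochastic optimization. arXiv:2101.11075, 2021.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
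- E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- C. He and S. Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
- *Heavy-ball acceleration beyond quadratics via Verlet energies.* arXiv:2612.10227, 2026.
- M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
- K. Levy, A. Yurtsever and V. Cevher. Online adaptive methods, universality and acceleration. NeurIPS, 2018.
- J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.
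- Y. Nesterov. Primal-dual subgradient methods for convex problems. Mathematical Programming, 2009.
- Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. JOTA, 2015.
- W. M. Schmidt. *Diophantine Approximation.* Lecture Notes in Mathematics 785, 1980.
- O. Sebbouh, R. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.

## Appendix A. Upper bounds

### A.1 Notation

In both appendices we take $x_0=z_0=0$, let $\Delta$ denote the forward difference, and write

$$a_k=v_k^{1/3}+\epsilon,\qquad d_k=\Delta x_k,\qquad p=2q-1,\qquad \kappa=q-\nu+\frac{r\nu}{4}.$$

Then $\kappa$ has the sign of $q-q_*$, and

$$\theta=\frac r2-\frac{6\kappa}{4-\nu}.\tag{3}$$

The averaging step gives

$$z_k=x_k+\frac krd_{k-1},\qquad z_{k+1}=x_k+\frac{k+1+r}{r}d_k.\tag{4}$$

In this appendix, normalize $f_*=0$. Let $x_*$ be a minimizer and $L$ a Lipschitz constant of $\nabla f$. Put $f_k=f(x_k)$ and $W_k=k\lambda_k/r$. Concavity of $t^q$ gives $\Delta W_k\le\lambda_k$. We use the standard inequalities

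$$\langle g_k,x_k-x_*\rangle\ge f_k+\frac{\|g_k\|^2}{2L},\qquad \|g_k\|^2\le2Lf_k,\qquad \|x_k\|\le C(1+f_k).\tag{5}$$

The last holds because $f$ is convex with a bounded set of minimizers. Constants may depend on the run, but not on $k$.

Coordinates whose gradient is always zero never move, and we ignore them. In the other coordinates, $v_{k}$ is bounded below by a positive constant from some time $k_0\ge1$ on. With $\|z\|_a^2=\sum_ia_iz_i^2$, define

$$P_k=\tfrac12\|z_k\|_{a_k}^2+\langle s_k,x_*\rangle,\qquad Q_k=P_k+\frac{\|v_k\|_1}{4L}.$$

Since $s_k=-a_kz_k$, we have $P_k\ge\frac14\|z_k\|^2_{a_k}-\|x_*\|_{a_k}^2$. Hence

$$Q_k\ge c\big(\|z_k\|_{a_k}^2+\|v_k\|_1\big)-C.\tag{6}$$

Finally, let

$$M_k=1+\max_{j\le k}\big(\|z_j\|_{a_j}^2+W_jf_j\big),\qquad X_k=1+\max_{j\le k}\|x_j\|.$$

Each $x_k$ is a convex combination of $z_0,\dots,z_k$, so

$$\|d_{k-1}\|\le C(\|z_k\|+X_k)/k\le C\sqrt{M_k}/k.\tag{7}$$

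### A.2 Lemmas

**Lemma 3.** *For $f\in\mathcal F_0$, we have $f_k\le Ck^p$ and $X_k\le Ck^p$.*

*Proof.* We follow the dual averaging argument of Defazio and Jelassi, keeping the gradient term in (5). For $k\ge k_0$, monotonicity of $a_k$ gives

$$\Delta P_k\le-\lambda_k\langle g_k,z_k-x_*\rangle+\tfrac12\sum_i\lambda_k^2g_{k,i}^2/a_{k,i}.$$

By (4), (5) and convexity,

$$\lambda_k\langle g_k,z_k-x_*\rangle\ge W_{k+1}f_k-W_kf_{k-1}+\frac{\lambda_k\|g_k\|^2}{2L}.$$

Split $1/a_j=1/a_{j+1}+(1/a_j-1/a_{j+1})$. Since the gradient is bounded, each coordinate satisfies

$$\sum_{j=k_0}^k\lambda_j^2g_j^2/a_j\le\tfrac32\lambda_kv_{k+1}^{2/3}+C\lambda_k^2 .$$

Summing and applying (6), we get

$$W_{k+1}f_k+c\|v_{k+1}\|_1\le C\lambda_k\|v_{k+1}\|_1^{2/3}+C\lambda_k^2.$$

Young's inequality gives $W_{k+1}f_k\le C\lambda_k^3$. The bound on $X_k$ follows from (5). ∎

**Lemma 4.** *For $f\in\mathcal F_\nu$ with $\nu>0$,*

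$$M_k\le C+C\sum_{j=1}^kj^r\|d_{j-1}\|^{2+\nu}.$$

*Proof.* For $k\ge k_0$, expanding the squares gives

$$\Delta P_k=-\lambda_k\Big\langle g_k,\frac{z_k+z_{k+1}}2-x_*\Big\rangle+J_k,\qquad J_k=-\frac12\sum_is_{k,i}s_{k+1,i}\Big(\frac1{a_{k,i}}-\frac1{a_{k+1,i}}\Big).$$

Hölder continuity of the Hessian gives the trapezoid inequality (Marumo and Takeda, 2023, Lemma 3):

$$f_{k+1}-f_k\le\tfrac12\langle g_k+g_{k+1},d_k\rangle+C\|d_k\|^{2+\nu}.$$

Set $E_k=Q_k+W_k\big(f_k-\frac12\langle g_k,d_{k-1}\rangle\big)$ and substitute (4) into $\Delta E_k$. The terms in $\langle g_k,d_{k-1}\rangle$ cancel. After the trapezoid inequality is applied, the coefficient of $\langle g_k,d_k\rangle$ is

$$\tfrac12\big(W_{k+1}-\lambda_k(k+1+r)/r\big)=O(\lambda_k).$$

Using (5) and $\Delta W_k\le\lambda_k$, we obtain

$$
\begin{aligned}
\Delta E_k&\le-\frac{\lambda_k\|g_k\|^2}{4L}+C\lambda_k\|g_k\|\|d_k\|+J_k+Ck^r\|d_k\|^{2+\nu}\\
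&\le Ck^q\|d_k\|^2+J_k+Ck^r\|d_k\|^{2+\nu}.
\end{aligned}
$$

We have $-s_{j,i}s_{j+1,i}\le\lambda_j^2g_{j,i}^2/4\le Cj^{q-1}M_j$, and the differences of $1/a_{j,i}$ telescope. Together with (7), this gives

$$\sum_{j=k_1}^{k-1}\big(Cj^q\|d_j\|^2+J_j\big)\le Ck_1^{q-1}M_k,$$

with $C$ independent of $k_1\ge k_0$.

By (5), $f_k-\frac12\langle g_k,d_{k-1}\rangle\ge\frac12f_k-\frac L4\|d_{k-1}\|^2$. Therefore

$$E_k\ge c\big(\|z_k\|_{a_k}^2+W_kf_k\big)-C-Ck^{q-1}M_k .$$

Sum the bound on $\Delta E_j$ from $k_1$ and take running maxima. Since $q<1$, a sufficiently large fixed $k_1$ lets us absorb the multiples of $M_k$ into the left side. ∎

The next lemma is an interpolation inequality of Landau–Kolmogorov type. A large value of $z$ must be short-lived if $x$ is to remain small, and changing $z$ quickly increases the denominator.

**Lemma 5.** *Fix a coordinate, a power of two $T\ge4$, and $T<k\le2T$. Then*

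$$\frac1T\sum_{T<j\le k}|z_j|^{2+\nu}\le CX_k^{2+\nu}+C\big(T^rX_k^2M_k\big)^{(2+\nu)/6}.$$

*If $a_j$ is bounded in this coordinate, the last term may be replaced by $o\big((T^rX_k^2)^{(2+\nu)/4}\big)$ as $T\to\infty$.*

*Proof.* Write $X=X_k$. By (4), $|z_j|\le5XT$. Fix $96X\le\zeta\le5XT$ and put $m=\lceil24XT/\zeta\rceil$. Then $m\le T/2$ and $m\le29XT/\zeta$.

Consider an index $j\in(T,k]$ with $|z_j|\ge\zeta$ and $\alpha\le a_j<2\alpha$. Suppose that $|s_l-s_j|\le|s_j|/2$ for all $l\in[j-m,j]$. Since $a_l\le a_j$, all these $z_l$ have the same sign and magnitude at least $\zeta/2$. Each increment $x_l-x_{l-1}=c_l(z_l-x_{l-1})$ then has that sign and magnitude at least $\zeta/(12T)$. The total displacement exceeds $2X$, which is impossible.

Thus $|s_l-s_j|>\alpha\zeta/2$ for some such $l$. Cauchy–Schwarz gives

$$v_j-v_{j-m}\ge\frac{\alpha^2\zeta^2}{4m\lambda_k}.$$

When we sum over these indices $j$, each increment of $v$ is counted at most $m$ times. Their number is therefore at most

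$$CT^{1+r}X^2\zeta^{-4}\alpha^{-2}\min\{\alpha^3,\ v_k-v_{T/2}\}.\tag{8}$$

Only $\alpha\le M_k/\zeta^2$ can occur. Summing (8) over dyadic $\alpha$ gives

$$T^{-1}\#\{j\in(T,k]:|z_j|\ge\zeta\}\le\min\{1,\ CT^rX^2M_k\zeta^{-6}\}.$$

Integration against $\zeta^{1+\nu}d\zeta$ proves the first claim.

If $a_j$ is bounded, only finitely many dyadic $\alpha$ occur, and $v_k-v_{T/2}\to0$. Now (8) gives the tail bound $\min\{1,o(T^rX^2)\zeta^{-4}\}$. We integrate again, using $2+\nu<4$. ∎

### A.3 Convergence rate

*Proof of Theorem 2.* Lemma 3 settles $\nu=0$. Let $\nu>0$, so that $p<\nu/2$, and put $Y_k=\max_{1\le j\le k}M_j/j^{r/2}\ge1$.

Suppose that $X_k=O(k^\xi)$ with $0\le\xi\le p$. Apply Lemma 5 and (7) to the dyadic blocks in Lemma 4. Since $4\xi<3r/2$, the term $X^{2+\nu}$ is absorbed. For $j\le k$ we get

$$M_j\le C+C\sum_{T<j}T^{r/2+e}\,Y_k^{(2+\nu)/6},\qquad e=\kappa+\frac{\xi(2+\nu)}3,$$

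where $T$ runs over powers of two. Solving for $Y_k$ gives

$$Y_k\le Ck^{6\max(e,0)/(4-\nu)}.\tag{9}$$

Now $f_k\le Ck^{-r/2}Y_k$. By (3) and (5), we may replace $\xi$ by the positive part of

$$\xi-\theta+\frac{3\nu\xi}{4-\nu}\le\xi-\frac{3\nu-p(2+4\nu)}{4-\nu}.$$

The decrement is a positive constant, because $p<\nu/2$ and $\nu\le1$. Starting from $\xi=p$ by Lemma 3, we reach $\xi=0$ in finitely many rounds. Thus $X_k$ is bounded and (9) holds with $e=\kappa$. If $\kappa>0$, this gives $f_k=O(k^{-\theta})$.

Let $\kappa\le0$, so that $M_k=O(k^{r/2})$. In each coordinate, the block average in Lemma 5 is $o(T^{r(2+\nu)/4})$. For bounded $a_j$, this is the second claim of that lemma. For $a_j\to\infty$, it follows from $z_j^2\le M_j/a_j$. Lemma 4 now gives $M_k=o(k^{r/2})$.

By Lemma 4 and (7),

$$M_k\le C+C\sum_{j\le k}j^{q-1-\nu}M_j^{1+\nu/2}.\tag{10}$$

Since $j^{q-\nu}M_j^{\nu/2}=o(j^\kappa)=o(1)$, each summand is $o(M_j/j)$. Gronwall's inequality gives $M_k=O(k^\delta)$ for every $\delta>0$. As $q\le q_*<\nu$, the series in (10) converges. Hence $M_k$ is bounded and $f_k=O(k^{-r})$. ∎

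## Appendix B. Lower bounds

We first feed prescribed vectors $g_k$ into (1). We then construct a convex function having those gradients at the resulting iterates.

### B.1 Monotone runs

**Lemma 6.** *In one coordinate, let $g_0\le g_1\le\dots\le0$ with $g_0<0$. Then $x_k$ is strictly increasing. For $k\ge1$, we have $z_k>0$ and $z_{k+1}/z_k\ge(s_{k+1}/s_k)^{2/3}$.*

*Proof.* Since $v_k\ge|g_k||s_k|$, we have $v_{k+1}/v_k\le s_{k+1}/s_k$. Also $a_{k+1}/a_k\le(v_{k+1}/v_k)^{1/3}$. This proves the inequality. Thus $z_k$ is nondecreasing, and $x_k<z_{k+1}$ follows by induction. ∎

*Proof of Theorem 1(b).* Take $g_k=-(k+1)^{-r-\eta}$ with $0<\eta<\min(q,\delta/2)$. The sequences $s_k$ and $v_k$ converge, so $x_k$ increases to a finite limit $x_\infty$. Lemma 6 gives $\Delta z_k\ge c(k+1)^{-1-\eta}$. By (4),

$$(k+1+r)d_k=kd_{k-1}+r\Delta z_k.$$

Unrolling this over $[k/2,k]$ gives $d_k\ge c(k+1)^{-1-\eta}$.

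Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $[x_k,x_{k+1}]$ define

$$f'(x)=g_k+(g_{k+1}-g_k)\,\Theta\big((x-x_k)/d_k\big).$$

Set $f'=g_0$ to the left of $0$, and $f'(x)=\Theta(x-x_\infty)$ for $x\ge x_\infty$. On the $k$-th interval, $0\le f''\le C(k+1)^{-r}$ and $|f'''|\le C(k+1)^{\eta-q}$. Hence $f\in\mathcal F_1$. Finally,

$$f(x_k)-f_*\ge\sum_{j\ge k}|g_{j+1}|d_j\ge c(k+1)^{-r-2\eta}.\qquad∎$$

One extra coordinate can accommodate an arbitrary initial segment of gradients.

**Lemma 7.** *Let $(g_k)\subset\mathbb R^D$ generate bounded iterates $x_k$. Suppose $F\in\mathcal F_\nu$ satisfies $\nabla F(x_k)=g_k$ for $k\ge K\ge1$. Then there is $f\in\mathcal F_\nu$ on $\mathbb R^{D+1}$ whose error at step $k$ of (1) is positive for $k<K$, and at least $F(x_k)-\min F$ for $k\ge K$.*

*Proof.* Give a new coordinate $w$ the gradients $-B\max(K-k,0)$. Its iterates $w_k$ are bounded and, by Lemma 6, strictly increasing. As $B\to\infty$, the numbers $B^{-1/3}w_k$ converge to the iterates for $B=1$, $\epsilon=0$. So the first $K$ gaps are at least $cB^{1/3}$.

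For $k\le K$, choose affine functions $l_k(w)$ of slope $-B(K-k)$, with $l_K=0$ and $l_k=l_{k+1}$ at $(w_k+w_{k+1})/2$. At every $w_k$, the function $l_{\min(k,K)}$ exceeds all the others by at least $cB^{4/3}$.

Consider the $K+2$ convex functions

$$\langle g_k,x\rangle+l_k(w)\quad(k<K),\qquad F(x),\qquad w-B'.$$

Take $B$ large, and then $B'$ large. At each $(x_k,w_k)$, the function with the prescribed gradient exceeds the others by more than $2$. The same holds for $F$ at $(x_*,w_K)$, where $x_*$ minimizes $F$.

Let $f$ be their regularized maximum: compose them with the convolution of $\max$ and an even smooth probability density supported in $[-1,1]^{K+2}$. This convolution is convex and nondecreasing in each argument, with bounded derivatives of every positive order. It dominates the maximum, and equals it when the leading gap exceeds $2$. Thus $f$ is coercive, belongs to $\mathcal F_\nu$, and has the prescribed gradients. Also $\min f\le\min F$. For $k<K$ the gradient is nonzero, so the error is positive. ∎

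### B.2 Rotating runs

Identify a pair of coordinates with $\mathbb C$. Fix $b\in[1/2,5/8]$ and exponents $\sigma,\delta$ with $\beta:=(r-2\sigma)/3>\delta>0$. For $\omega_0,G_0>0$, define

$$\omega=\omega_0t^{-b},\qquad \psi=\int_0^t\omega,\qquad \eta=\frac1{t\omega},\qquad G=G_0t^{-\sigma}(1+t^{-\delta}),$$

$$S=\frac{\gamma t^qG}{\omega},\qquad V=\frac\gamma2\int_0^t\tau^qG(\tau)^2\,d\tau,\qquad A=V^{1/3}+\epsilon,\qquad R=\frac{rS}{t\omega A},$$

and let $E(t)=ie^{i(\psi+\omega/2)}$. All estimates below hold for sufficiently large $t$. The starting time may depend on $\omega_0$ and $G_0$, but **the constants in $O(\cdot)$ and $\asymp$ do not**.

**Lemma 8.** *Suppose $R(t)\ge t^{-1/2}$ eventually. There are a gradient sequence, with iterates $x_k$, and smooth curves satisfying $g(k)=g_k$ and $x(k)=x_k$ for large $k$, such that for $0\le j\le5$,*

$$(g-GE)^{(j)}=O(\eta G\omega^j),\qquad (x-RE)^{(j)}=O(\eta R\omega^j).$$

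*Proof.* Call $u$ a *symbol of size $U$* if $u^{(j)}=O(Ut^{-j})$ for every $j$. All sizes used here are asymptotic to constant multiples of powers of $t$. For a fixed integer $l\ne0$,

$$\Delta\Big(\frac{ue^{il\psi}}{e^{il\omega}-1}\Big)=(u+u_1)e^{il\psi},$$

where $u_1$ is a symbol of size $\eta U$. Apply the same identity to $u_1$, and repeat until the remainder has a negligible summable tail. This gives

$$\sum_{j<k}u(j)e^{il\psi(j)}=\text{const}+\frac{u(k)e^{il\psi(k)}}{e^{il\omega(k)}-1}+O(\eta U/\omega).\tag{11}$$

*The gradients.* Prescribe $s_k=S(k)e^{i\psi(k)}$ for large $k$, and let $g_k=\Delta s_k/\lambda_k$. The same formula at real $t$ defines $g(t)$. Since $\omega^2=o(\eta)$, the difference $g-GE$ is $e^{i\psi}$ times a symbol of size $\eta G$.

*The denominators.* In the two real coordinates,

$$\Delta v_k=\frac{|\Delta s_k|^2\pm\operatorname{Re}\big((\Delta s_k)^2\big)}{2\lambda_k}.$$

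We have $|\Delta s_k|^2=(\Delta S)^2+4S(k)S(k+1)\sin^2(\Delta\psi/2)$. So the first part equals $\Delta V\,(1+O(\eta^2+\omega^2+1/k))$. Its relative error is eventually below $\eta k^{-1/3}$, and it sums to $\text{const}+V+o(\eta V)$. By (11), the second part sums to $\text{const}+O(\eta V)$.

In each coordinate, select the solution of this recurrence whose total constant is zero. Then

$$v_k=V(k)+O(\eta V).\tag{12}$$

This solution is reachable from $s_0=v_0=0$. Indeed, for $K\ge2$, the first $K$ gradients can produce any pair $(s_K,v_K)$ with $s_K^2\le v_K\sum_{j<K}\lambda_j$. Our pair satisfies this for large $K$, since the ratio of the two sides is $O(\eta^2)$.

*The iterates.* Put $\pi_k=\Gamma(k+r+1)/\Gamma(k+1)$ and $\varpi_k=r\pi_k/(k+r)$. By Stirling's expansion, these are symbols of sizes $t^r$ and $t^q$. The averaging step becomes

$$\pi_kx_k-\pi_{k-1}x_{k-1}=\varpi_kz_k.$$

By (11), there is a sequence $I_k$ with $I_k-I_{k-1}=\varpi_ks_k$ and

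$$I_k=\frac{\varpi_ks_k}{1-e^{-i\omega}}+O(\eta\varpi S/\omega).$$

Summation by parts in each real coordinate gives

$$-\pi_kx_k=\text{const}+\frac{I_k}{a_k}+\sum_{j<k}I_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big).$$

By (12) and the mean value theorem, in that coordinate

$$\frac1{a_j}-\frac1{a_{j+1}}=\frac{(\Delta s_j)^2}{3\lambda_jV^{2/3}A^2}\big(1+O(\eta)\big).$$

The leading part of each summand is a product of three first harmonics, so it has no constant harmonic. More precisely, it is a sum of symbols of size $\pi R/t$ times $e^{il\psi}$, with $l\in\{\pm1,\pm3\}$. The remainder is $O(\eta\pi R/t)$. Since $\eta\pi R$ grows polynomially, (11) bounds the whole sum, including the constant, by $O(\eta\pi R)$. Hence

$$x_k=-\frac{rs_k}{(k+r)A(1-e^{-i\omega})}+O(\eta R)=R(k)E(k)+O(\eta R).$$

*Derivatives.* Write $w\in\mathcal D(U)$ if $\Delta^jw=O(U\omega^j)$ for every $j\ge0$. The explicit increments give $\Delta(v-V)\in\mathcal D(V/t)$, so (12) implies $v-V\in\mathcal D(\eta V)$. The chain and product rules then give $1/a-1/A\in\mathcal D(\eta/A)$ and $z+s/A\in\mathcal D(R)$.

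Consequently, $w_k=x_k-R(k)E(k)$ satisfies

$$k(w_k-w_{k-1})+rw_k\in\mathcal D(R).$$

Since $R/k=\eta R\omega$, induction on $j$ gives $w\in\mathcal D(\eta R)$.

Interpolate $w$ by joining its local degree-five Lagrange polynomials with a smooth partition of unity invariant under integer shifts. This local linear operation reproduces polynomials of degree at most five. For $j\le5$, the $j$-th derivative of the interpolant is therefore bounded by a constant times nearby $j$-th differences. ∎

### B.3 The base function

For the rest of the appendix, assume $q>q_*$. Put

$$n=\frac{\nu-2p}{2(4-\nu)},\qquad N=t^n,\qquad \varphi=t^{-\theta}.$$

Direct calculation, together with $\theta<r/2$ from (3), gives

$$\theta=p+6n,\qquad p+4n=\nu(n+\tfrac12),\qquad 0\le n<\frac{1-p}8.\tag{13}$$

Moreover, $n=0$ only when $\nu=0$.

Let $\Omega$ be a large constant, to be fixed at the end. Apply Lemma 8 in the following planes, omitting the slow plane if $\nu=0$.

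| Plane | $\omega(t)$ | $\sigma$ | $\beta$ | Order of $R(t)$ |
|---|---|---|---|---|
| Fast, $j=0,1,2,3$ | $2^{j/4}\Omega t^{-1/2}$ | $\theta-3n/2$ | $(1-p)/2-3n$ | $N^{-3/2}$ |
| Slow | $t^{-1/2-n}$ | $\theta$ | $(1-p)/2-4n$ | $1$ |

Take $\delta>0$ smaller than $1/30$ and both values of $\beta$. If $\nu>0$, also take $\delta<n$. In each plane, choose $G_0$ so that $GR\sim\varphi$.

The constants in $O(\cdot)$, $\asymp$, $c$ and $C$ remain independent of $\Omega$. We write $\lesssim$ and $\gtrsim$ when they may depend on it.

In each plane, $R$ is a constant times a power of $t$ times

$$1+\frac{\beta-\delta}{3\beta-\delta}\,t^{-\delta}+\cdots,$$

a convergent series in $t^{-\delta}$ and $t^{-\beta}$. Thus $R$ and $G$ are eventually strictly decreasing. Define a radial profile by

$$\Phi'(R(t))=G(t),\qquad \Phi(0)=0.$$

Below $R(\infty)$, take $\Phi'=0$ if $\nu>0$, and take $\Phi'$ linear through the origin if $\nu=0$. At large radii, continue $\Phi'$ smoothly so that it is nondecreasing and eventually constant.

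Let $\iota=\delta$ in the slow plane and $\iota=0$ in the fast planes. Differentiating the defining relation gives

$$\Phi''(R)\asymp t^\iota G/R,\qquad\text{and, if }\nu>0,\qquad \Phi^{(j+1)}(R)=O\big(G(t^\iota/R)^j\big).\tag{14}$$

Let $F_0$ be the sum of these radial functions over the planes. It belongs to $\mathcal F_0$. If $\nu>0$, the Hessian of each radial function tends to zero at its limiting radius. Its third derivative is $\lesssim\varphi N^{9/2}$ in a fast plane and $\lesssim\varphi t^{2\delta}$ in the slow plane. Both are bounded, so $F_0\in\mathcal F_1$ in this case.

Write $x(t)=(u(t),y(t))$ for the combined trajectory, with fast part $u\in\mathbb C^4$ and slow part $y\in\mathbb C$. Let $g(t)$ be the combined gradient, and put

$$h(t)=|x'(t)|,\qquad e(t)=g(t)-\nabla F_0(x(t)).$$

The step length $h$ is asymptotic to a constant multiple of $t^{-1/2-n}$. If $\nu>0$, then $h\sim|y'|$. Integrating a fast profile gives

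$$F_0(x(t))\gtrsim\varphi(t).\tag{15}$$

In each plane, the radial gradient at $RE$ is exactly $GE$. By Lemma 8 and (14), the corresponding component of $e$ satisfies

$$e^{(j)}=O\big(\eta Gt^\iota(t^\iota\omega)^j\big).\tag{16}$$

This holds for $j=0$, and for $j\le3$ when $\nu>0$.

Lemma 8 also shows that each plane contributes $O(GR/t)$ to $\langle g,x'\rangle$, and that its radius changes at speed $O(R/t)$. Therefore

$$\langle e,x'\rangle=\langle g,x'\rangle-\frac d{dt}F_0(x(t))=O(\varphi/t).\tag{17}$$

From now on, $R$ and $\omega=\Omega t^{-1/2}$ refer to the first fast plane.

**Lemma 9.** *For all sufficiently large $t,t'$,*

$$|u(t')-u(t)|\gtrsim R(t)\min\{\omega(t)|t'-t|,\ t^{-2/15}\}.$$

*Proof.* Since $R$ and $\omega$ decrease, it suffices to consider $t'\ge t$. Put $H=\omega(t)(t'-t)$. If $H$ is below a small constant $c_0$, then $u'$ is nearly constant on $[t,t']$, and the claim follows. Otherwise we may use the model curves $RE$, because the errors in Lemma 8 are $\lesssim Rt^{-1/2}$.

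If $H\ge t^{2/5}$, the change in radius is $\gtrsim Rt^{-\delta-1/10}\ge Rt^{-2/15}$.

If $c_0\le H\le t^{2/5}$, then $t'/t\to1$. The four phases advance by $2^{j/4}H'+O(\omega)$, with a common $H'\sim H$.

We use Perron's theorem (see Schmidt, 1980, Chapter II): if $1,\alpha_1,\alpha_2,\alpha_3$ form a basis of a real quartic number field, then $\max_j\operatorname{dist}(m\alpha_j,\mathbb Z)\ge cm^{-1/3}$ for all integers $m\ge1$.

Take $\alpha_j=2^{j/4}$, and let $m$ be the integer nearest to $H'/2\pi$. Either $|H'/2\pi-m|\gtrsim H^{-1/3}$, or $m\ge1$ and the theorem separates one of the other three phases. In both cases,

$$\max_{0\le j\le3}\big|e^{i2^{j/4}H'}-1\big|\gtrsim H^{-1/3}\ge t^{-2/15}.\qquad∎$$

Let $\mathcal B_k$ be the closed ball of radius $h(k)/4$ about $x_k$. These balls are disjoint for large $k$. Indeed, if $1\le k'-k\le c_0/\omega(k)$, then $x'$ is nearly constant, so $|x_{k'}-x_k|\ge3h(k)/4$. For larger $k'$, Lemma 9 gives a distance $\gtrsim Rk^{-2/15}$, which is much larger than $h(k)$.

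### B.4 The gear

We will use the following criterion twice.

**(H)** Let $0<\nu\le1$, and let $J$ be smooth outside a circle in $\mathbb R^{10}$. Suppose that $J$, $\nabla J$ and $\nabla^2J$ tend to zero at the circle, and that $\|\nabla^2J\|^{1-\nu}\|\nabla^3J\|^\nu$ is bounded. Then the extension of $J$ by zero is $C^2$, with a $\nu$-Hölder Hessian.

To see this, note that a line meets the circle at most twice, so the first two derivatives extend across it. For each Hessian entry $H$, the function $\operatorname{sgn}(H)|H|^{1/\nu}$ has bounded gradient off the circle and is therefore Lipschitz.

**Lemma 10.** *There is $F_1\in\mathcal F_\nu$ with $F_1(0)=0$ such that, for all large $k$, we have $F_1(x_k)=F_0(x_k)$ and*

$$|g_k-\nabla F_1(x_k)|\le\frac{C\varphi}{kh},\qquad \nabla^2F_1\succeq\frac{c\,\Omega^2\varphi}{kh^2}\,I\quad\text{on }\mathcal B_k.\tag{18}$$

*Here $\varphi$ and $h$ are evaluated at $k$, and $c,C$ are independent of $\Omega$.*

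*Proof.* If $\nu=0$, take $F_1=F_0$. Since $h\asymp R\omega$, both bounds follow from (14) and (16). Now let $\nu>0$, and define

$$\rho=t^{-1/7},\qquad \zeta=t^{-3/20},\qquad \ell=\zeta N^{-2},\qquad B=\Omega^2\varphi\zeta.$$

*Reading the time.* Suppose $u$ lies within $2\rho(t)R(t)$ of $u(t)$, with $t$ large. Since $\rho=o(t^{-2/15})$, Lemma 9 confines the parameter $t'$ of any nearest point on the fast curve to $|t'-t|\lesssim\rho/\omega$. On this interval, the squared distance is strictly convex in $t'$. The nearest point therefore has a unique parameter $\tau=\tau(u)$. Implicit differentiation of $\langle u-u(\tau),u'(\tau)\rangle=0$ shows that $\tau$ is smooth, with

$$|\nabla\tau|\le2/|u'(\tau)|,\qquad \|\nabla^j\tau\|\lesssim\omega^{-1}R^{-j}\quad(1\le j\le3).\tag{19}$$

*The perturbation.* Split the gradient error as

$$\tilde e=\Big(0,\ \langle e,x'\rangle\frac{y'}{|y'|^2}\Big),\qquad e^\perp=e-\tilde e.$$

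Then $\langle e^\perp,x'\rangle=0$, and (17) gives $|\tilde e|=O(\varphi/(th))$. For $x=(u,y)$, put $Z=(y-y(\tau),\ell(\tau))\in\mathbb R^3$ and

$$H(x)=\langle e^\perp(\tau),x-x(\tau)\rangle+B(\tau)\big(|Z|-\ell(\tau)\big).$$

Choose a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For a large $t_1$, set

$$\chi(x)=\chi_0\left(\frac{|u-u(\tau)|^2/R(\tau)^2+|y-y(\tau)|^2}{\rho(\tau)^2}\right)\big(1-\chi_0(\tau/t_1)\big).$$

Let $J=\chi H$, extended by zero, and let $F_1=F_0+J$. The function $J$ has bounded support and vanishes near the origin. It is smooth outside the limiting circle $\{u=0,\ |y|=\lim|y(t)|\}$.

At $x(t)$, for large $t$, we have $J=0$ and

$$\nabla J=e^\perp-\langle e^\perp,x'\rangle\nabla\tau=e^\perp.$$

This proves the assertions about values and the first bound in (18).

*Convexity.* Near a point of the support with $\tau=t$, use the variables $(u/R(t),y)$ and divide function values by $\varphi(t)$. Since $\rho=o(t^{-\delta})$, the radius in each plane equals its model radius at some time $t'\sim t$. Thus (14) gives $\nabla^2F_0\succeq cI$ in these variables.

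Lemma 8, (16) and (19) give the following bounds in the rescaled variables, for derivatives of order at most three.

- The derivative of $Z$ with respect to $y$ is the inclusion $\mathbb R^2\to\mathbb R^3$. All its other derivatives are $\lesssim1/N$.
- The coefficient $e^\perp(\tau)$ and its derivatives are $\lesssim t^{n+\delta-1/2}\le t^{-1/4}\le\zeta$.
- The coefficient $B(\tau)$ and its derivatives are $\lesssim\zeta$.
- The $j$-th derivative of $\chi$ is $\lesssim\rho^{-j}$.

It follows that $|H|\lesssim\zeta\rho$ and $|\nabla H|\lesssim\zeta$. Also $\|\nabla^2H-\mathcal Q\|\lesssim\zeta$, where $\mathcal Q$ denotes the positive semidefinite form

$$\mathcal Q=B\,(DZ)^{\mathsf T}\,\frac{I-ZZ^{\mathsf T}/|Z|^2}{|Z|}\,DZ,$$

rescaled in the same way. Hence $\|\nabla^2J-\chi\mathcal Q\|\lesssim\zeta/\rho=t^{-1/140}$. For large $t_1$, we obtain

$$\nabla^2F_1\succeq\tfrac12\nabla^2F_0+\chi\mathcal Q\succeq0.\tag{20}$$

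This inequality is unaffected by the rescaling.

*Regularity.* Return to the original variables. Each derivative costs a factor $\lesssim1/R\lesssim N^{3/2}$. The bounds on $Z$ become $\|DZ\|\lesssim N^{1/2}$ and $\|D^2Z\|\lesssim N^2$. Since $|Z|\ge\ell$, the chain rule gives

$$\|\nabla^2J\|\lesssim\frac{BN}{\ell}+\varphi N^3\lesssim\varphi N^3,$$

$$\|\nabla^3J\|\lesssim\frac{BN^{3/2}}{\ell^2}+\frac{BN^{5/2}}{\rho\ell}+\frac{\varphi N^{9/2}\zeta}{\rho^2}\lesssim\frac{\varphi N^{11/2}}{\zeta}.$$

These estimates, and those for $H$ and $\nabla H$, show that $J$ and its first two derivatives tend to zero at the circle. Moreover,

$$\|\nabla^2J\|^{1-\nu}\|\nabla^3J\|^\nu\lesssim t^{-p-3n+\nu(5n/2+3/20)}.$$

Since $n<1/8$, (13) gives

$$\nu\Big(\frac{5n}2+\frac3{20}\Big)\le\frac34\nu\Big(n+\frac12\Big)=\frac34(p+4n)\le p+3n.$$

Criterion (H) and (20) now show that $F_1\in\mathcal F_\nu$.

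*Curvature near an iterate.* On $\mathcal B_k$, we have $|u-u(k)|\le h=o(\rho R)$ and $|\tau-k|\lesssim N^{1/2}$. Thus

$$|y-y(\tau)|\lesssim N^{1/2}h=o(\ell),$$

where we used $3n/2<7/20$. In particular, $\chi=1$ on $\mathcal B_k$ for large $k$.

For a direction $(\xi,\upsilon)$, put $\dot\tau=\langle\nabla\tau,\xi\rangle$. Then $DZ(\xi,\upsilon)=(\upsilon-y'\dot\tau,\ \ell'\dot\tau)$. Since $Z$ is nearly parallel to the last axis,

$$\mathcal Q(\xi,\upsilon)\ge\frac B\ell\Big(c|\upsilon-y'\dot\tau|^2-|\ell'\dot\tau|^2\Big).$$

The negative term is $o(\varphi|\xi|^2/R^2)$, so it is absorbed by $\frac12\nabla^2F_0$. We also have

$$\frac{\varphi}{R^2}\asymp\frac{\Omega^2\varphi}{k|u'|^2},\qquad \frac B\ell\asymp\frac{\Omega^2\varphi}{k|y'|^2}.$$

By (20), the second derivative of $F_1$ in the direction $(\xi,\upsilon)$ is at least

$$\frac{c\,\Omega^2\varphi}{k}\left(\frac{|\xi|^2}{|u'|^2}+\frac{|\upsilon-y'\dot\tau|^2}{|y'|^2}\right).$$

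By (19),

$$\frac{|\upsilon|}{|y'|}\le\frac{|\upsilon-y'\dot\tau|}{|y'|}+\frac{2|\xi|}{|u'|}.$$

Since $|u'|,|y'|=O(h)$, the second bound in (18) follows. ∎

### B.5 Completing the construction

*Proof of Theorem 1(a).* For a sufficiently large $K$, define

$$\Psi_k(x)=\langle g_k-\nabla F_1(x_k),\,x-x_k\rangle\ \chi_0\Big(\frac{16|x-x_k|^2}{h(k)^2}\Big),\qquad F=F_1+\sum_{k\ge K}\Psi_k.$$

The bumps are supported in the disjoint balls $\mathcal B_k$. Hence $\nabla F(x_k)=g_k$ and $F(x_k)=F_0(x_k)$ for $k\ge K$. Also $F(0)=0$. By (18),

$$\|\nabla^j\Psi_k\|\le\frac{C\varphi}{kh^j}\qquad(0\le j\le3),$$

with $C$ independent of $\Omega$.

Fix $\Omega$ so large that the curvature bound in (18) is at least twice this bound for $j=2$. Then fix the starting times and $K$. Every partial sum defining $F$ is convex, and so is its limit.

It remains to check regularity. If $\nu=0$, the bumps have disjoint supports and uniformly bounded Hessians, and their gradients tend to zero. Their sum therefore has a Lipschitz gradient. If $\nu>0$, their Hessians also tend to zero, and (13) gives

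$$\|\nabla^2\Psi_k\|^{1-\nu}\|\nabla^3\Psi_k\|^\nu\lesssim k^{-\theta-1+(2+\nu)(n+1/2)}=1.$$

Criterion (H) applies. In either case, $F-F_0$ has bounded support, so $F\in\mathcal F_\nu$.

By (15), for $k\ge K$,

$$F(x_k)-\min F\ge F(x_k)-F(0)\gtrsim k^{-\theta}.$$

The function $F$ has eight variables if $\nu=0$ and ten otherwise. Lemma 7 adds one variable and realizes the whole run from the origin. The first $K$ errors are positive, so decreasing the constant gives the bound for every $k$. ∎
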